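# Two-Sided Ray Orderings with Mesh Ratio at Most Three in Every Long Window Are Golden

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golden angle linogram sampling is attractive because every window of consecutive rays is fairly evenly spread. We ask which orderings of the rays, among all orderings, have this property. A window is measured by its mesh ratio, the longest gap between neighboring rays divided by the shortest. Let $\phi$ be the golden ratio. For orderings indexed by all the integers, we prove that the mesh ratio of long windows is asymptotically at most $3$ if and only if the ordering is a rotation by a noble number, seen through a change of variable of distortion at most $3/\phi^2$. No constant increment or other generating rule is assumed. It follows that the least possible asymptotic ratio is $\phi^2$ and that only noble rotations attain it. On the concentric squares of a linogram the golden angle has ratio $2\phi^2$, and the optimum is reached by incrementing the slope instead. For finite scans we obtain the same asymptotic lower bound, and the noble cyclic order away from the ends, with non-explicit constants.

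## 1. Introduction

Throughout, $\mathbb T:=\mathbb R/\mathbb Z$ and $\phi:=(1+\sqrt5)/2$. An *ordering* is a sequence $\boldsymbol u=(u_J)_{J\in\mathbb Z}$ in $\mathbb T$, where $u_J$ specifies the ray acquired at time $J$. A *window* is a finite set $W$ of consecutive integers. The points $u_J$, $J\in W$, cut $\mathbb T$ into $|W|$ arcs, called *gaps*. We define the *mesh ratios*

$$\rho(W):=\frac{\text{longest gap of }W}{\text{shortest gap of }W},\qquad \rho(\boldsymbol u):=\limsup_{N\to\infty}\ \sup_{|W|=N}\rho(W),$$

with $\rho(W)=\infty$ if two of the points coincide.

Helou, Zibetti, Axel, Block, Regatte and Herman [1] introduced the Golden Angle Linogram Fourier Domain (GALFD) so that rays can be added one at a time and regrouped after the acquisition. They take the golden angle over from polar sampling, although their algorithm GALE accepts arbitrary rays. This leaves open whether a different ordering would serve a linogram better, perhaps an irregular one that no formula generates.

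In this paper we determine all orderings with $\rho(\boldsymbol u)\le3$. The main findings are the following:

- Every such ordering is a slightly distorted rotation, and its increment has the same continued fraction tail as $\phi$.
- The minimum of $\rho(\boldsymbol u)$ is $\phi^2\approx2.618$, and only the undistorted rotations of this kind attain it.
- On the squares of a linogram, the GALFD misses this minimum by a factor of exactly two.

Earlier work falls into three groups. The first assumes a constant increment. It includes the golden angle and its variants in magnetic resonance imaging [2, 3, 4], the optimality of golden increments among rotations [5, 6], and the criterion for a rotation to have bounded mesh ratio [7].

The second allows arbitrary sequences but tests only the windows that begin with the first term. De Bruijn and Erdős [8] showed that the best ratio is then $2$. There is no rigidity in that problem, since one may bisect longest gaps in any order.

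The third allows arbitrary sequences and moving windows but controls only the shortest gap. Chung and Graham [9] solved one such problem. Boshernitzan and Delecroix [10], whose work is the closest to ours, extended Hurwitz's constant $1/\sqrt5$ beyond rotations through a planar packing problem. Constants of this kind cannot characterize rotations, because they do not change when the terms $u_{2J}$ and $u_{2J+1}$ are exchanged for every $J$. To our knowledge, both the bound $\phi^2$ for arbitrary orderings and the classification are new.

### 1.1. Linogram Domains

For $u\in[0,1)$, let

$$v(u):=\begin{cases}(1-4u,\,1),& u<1/2,\\ (1,\,4u-3),& u\ge1/2.\end{cases}$$

For even $M$, the linogram ray at position $u$ consists of the points $(2I-1)(\pi/M)\,v(u)$ with $-M/2<I\le M/2$. These are the rays of [1] with the default offset. The domain of a window is the union of its rays, so nested windows give nested domains.

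All samples lie on concentric squares. On the square of half-side $\omega$, the distances along the perimeter between neighboring samples are $4\omega$ times the gaps of $W$. Thus $\rho(W)$ is the mesh ratio of the samples on every one of the squares.

### 1.2. The Classification

An irrational number is *noble* if all but finitely many of its partial quotients equal $1$. The *distortion* of an orientation-preserving homeomorphism $h$ of $\mathbb T$ is

$$\Delta(h):=\sup_I\frac{|h(I)|}{|I|}\Big/\inf_I\frac{|h(I)|}{|I|},$$

where $I$ runs over all arcs. When it is finite, it equals $\operatorname{ess\,sup}h'/\operatorname{ess\,inf}h'$.

**Theorem 1.** *An ordering $(u_J)_{J\in\mathbb Z}$ satisfies $\rho(\boldsymbol u)\le3$ if and only if*

$$u_J=h(J\alpha)\quad\text{for all }J\in\mathbb Z,$$

*where $\alpha$ is noble and $h$ is an orientation-preserving homeomorphism with $\Delta(h)\le3/\phi^2$. In that case $\rho(\boldsymbol u)=\phi^2\Delta(h)$.*

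*In particular, every ordering has $\rho(\boldsymbol u)\ge\phi^2$, with equality exactly when $u_J=u_0+J\alpha$ for a noble $\alpha$.*

Section 2 proves the theorem. Section 3 applies it to the GALFD and to finite scans, and Section 4 concludes. The appendix contains the calculation for rotations, which rests on the classical three gap theorem.

## 2. Mathematical Foundations

We draw the ordering as a planar set, with position horizontal and time vertical, and study its rescaled limits. A pigeonhole argument gives one limit with a constrained local geometry, which we identify as a deformed golden lattice. A bound on the mesh ratio compares gaps in all parts of the circle, so this one limit then controls every other limit at the same scales.

The planar picture is the one used in [10]. The frames defined below are the maximal empty rectangles from which Guéritaud [11] builds Agol's veering triangulations [12]. We need no results from these papers.

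### 2.1. Nets, Edges and Frames

We write points as $p=(x(p),t(p))$. The words "above" and "later" refer to $t$, while "between", applied to points, refers to $x$. Rectangles are open and parallel to the axes.

A *net* is a set $Y\subset\mathbb R^2$ for which there are $\kappa,\kappa'>0$ such that

- $|x(p)-x(q)|\,|t(p)-t(q)|\ge\kappa$ for distinct $p,q\in Y$;
- every rectangle that is *empty*, meaning disjoint from $Y$, has area at most $\kappa'$.

A net is locally finite, no two of its points share a coordinate, and its projections to both axes are dense.

An *edge* is a pair $e=(p,q)$ of points of $Y$, with $t(p)<t(q)$, that are opposite corners of an empty rectangle. We call $p$ its bottom and $q$ its top. It has a width and a height, and it leans to the left or to the right.

Push the vertical sides of this rectangle outward until each meets a point of $Y$. The result is the *frame* of $e$. Its two *side points* are $A=A(e)$, on the side of $q$, and $C=C(e)$, on the side of $p$:

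```
+------q------------+
|                   C
A                   |
+-----------p-------+
|<--a->|<-b>|<--c-->|
```

We denote the three horizontal distances shown by $a,b,c$ and put $L:=a+b+c$. Any two of the four points form an edge. The definition does not say which side point is later.

If we push the horizontal sides of the rectangle of $e$ outward instead, we get the frame of another edge, with side points $p$ and $q$. We call this frame the *extension* of $e$.

The edges with a given bottom, listed by increasing height, form a two-sided sequence whose heights tend to $0$ and to $\infty$. Indeed, frames and extensions always supply shorter and taller ones, and only finitely many have heights in a compact subset of $(0,\infty)$. The same holds for a given top.

Let $\mathsf Ue$ be the next taller edge with the same bottom as $e$, and $\mathsf De$ the next taller edge with the same top. Both maps are bijections of the set of edges. The side points of $e$ are the horizontally nearest points, on the left and on the right, among those with times in $(t(p),t(q))$. This gives two rules.

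**(F1)** $\mathsf U^{-1}e$ joins $p$ to the later side point, and $\mathsf D^{-1}e$ joins the earlier side point to $q$.

**(F2)** The side points of $\mathsf Ue$ are $q$ and $C$. Those of $\mathsf De$ are $A$ and $p$.

Our model is the *golden lattice*

$$\Gamma:=\{(\bar\gamma,\gamma):\gamma\in\mathbb Z[\phi]\},\qquad \bar\phi=-1/\phi,$$

where the bar denotes algebraic conjugation. It is invariant under $(x,t)\mapsto(-x/\phi,\phi t)$. A power of this map takes any rectangle to one of bounded aspect ratio, so empty rectangles have bounded area. Since also $|\gamma\bar\gamma|\ge1$ for $\gamma\ne0$, the lattice $\Gamma$ is a net.

The rectangle $(-\phi,\phi^2)\times(0,1)$ is empty for $\Gamma$. A point in it with $\gamma=m+n\phi$ would have $|n|\sqrt5=|\gamma-\bar\gamma|<\phi^2$. This leaves only $\gamma=\phi^{-1}$ and $\gamma=\phi^{-2}$, which lie on the boundary. By invariance we obtain:

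**(G)** For every $k\in\mathbb Z$, every point of $\Gamma$ is the bottom of an edge of height $\phi^k$ with $b=\phi^{-k}$ and $L=\phi^{3-k}$.

### 2.2. Rescaled Limits of an Ordering

From now until the end of the proof of Lemma 6, we assume $\rho(\boldsymbol u)\le3$. We put $r:=3.01$ and fix $N_0$ such that $\rho(W)\le r$ whenever $|W|\ge N_0$. All gaps of such a window lie between $1/(r|W|)$ and $r/|W|$. In particular, the $u_J$ are distinct and dense.

For a scale $N>0$ and a center $y\in\mathbb R$, define

$$P_{N,y}:=\{(N(x-y),\,J/N):J\in\mathbb Z,\ x\equiv u_J \bmod 1\}.$$

The lower bound on gaps shows that distinct points $p,q$ of this set satisfy

$$|x(p)-x(q)|\,\bigl(|t(p)-t(q)|+N_0/N\bigr)\ge1/r. \tag{1}$$

A *limit* is a limit of sets $P_{N_i,y_i}$ with $N_i\to\infty$, in the usual local (Kuratowski) sense. This topology on closed sets is compact and metrizable. Hence convergent subsequences exist, and a limit of limits is a limit. By (1), distinct points cannot merge in a limit. We never move the origin of time.

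**Lemma 1.** *Every limit is a net. Let $Y$ and $Y'$ be limits along the same scales $N_i$, with possibly different centers. If $I\times T$ is an empty rectangle of $Y$, and two points of $Y'$ with times in $T$ have horizontal distance $w$, then $|I|\le rw$.*

*Proof.* Take compact intervals $I'\subset I$ and $T'\subset T$. For large $i$, the window $W_i:=N_iT'\cap\mathbb Z$ has a gap of length at least $|I'|/N_i$. Since this is at most $r/|W_i|$, we get $|I'||T'|\le r$. Together with (1), this shows that $Y$ is a net.

If the interior of $T'$ contains the two given times, then $W_i$ also has a gap of length at most $(w+o(1))/N_i$. Hence $|I'|\le rw$. ∎

Edges and frames also make sense in $P_{N,y}$ when the height is at least a fixed $1/K$ and $N$ is large. The frame then has width at most $2rK$, which is less than the horizontal period $N$.

A limit of edges whose heights are bounded above and away from zero is an edge of the limit net. Conversely, every edge of a limit net is a limit of edges, and their frames and extensions converge too. This is because a net has no additional points on the boundaries of the rectangles involved.

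We call an edge *balanced* if

$$L\le3.1\min\{a,c\},$$

and we call a net balanced if all its edges are.

**Lemma 2.** *Some limit is balanced.*

*Proof.* Fix $K$. Count, modulo the horizontal period, the unbalanced edges of $P_{N,0}$ that lie in $|t|\le K$ and have height at least $1/K$. We claim that this number stays bounded as $N\to\infty$.

Suppose it does not. Describe an edge by $a,b,c$ and by the times of the four points of its frame. These seven numbers are bounded. Along a sequence of scales we can therefore find two different such edges $e_i,e_i'$ whose descriptions converge to the same limit. By (1), the limiting values $a,b,c$ are positive and the four limiting times are distinct.

For large $i$, the two edges have different bottom times. Otherwise we could translate them by periods to have the same bottom, and their tops would violate (1). Likewise, their top times differ.

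Suppose that $e_i$ has the earlier bottom, and consider the window of indices strictly between the ends of $e_i$. It has a gap of length $L(e_i)/N_i$. It also contains the indices of the bottom of $e_i'$ and of $C(e_i')$. Hence $L(e_i)\le r\,c(e_i')$. Whichever edge has the earlier bottom, we get $L\le rc$ in the limit. Using the edge with the later top gives $L\le ra$ in the same way. This contradicts $L\ge3.1\min\{a,c\}$ and proves the claim.

Now take $K=i$ and then $N_i\ge i$ sufficiently large. By the claim, we can choose $y_i$ so that none of the counted edges has its bottom in $|x|\le i$ in $P_{N_i,y_i}$. Every subsequential limit of these sets is balanced. ∎

### 2.3. The Structure of Balanced Nets

**Lemma 3.** *Every edge $e=(p,q)$ of a balanced net has the following properties.*

1. *$A$ is earlier than $C$.*
2. *The lowest point above $q$ between $A$ and $C$ lies between $q$ and $C$.*

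*Proof.* In a balanced frame, the distance from the top or the bottom to either vertical side is between $\frac{10}{31}L$ and $\frac{21}{31}L$. For the frame of $e$ this gives $a+b\le2.1c$ and

$$b\le1.1a. \tag{2}$$

For the frames of $\mathsf Ue$ and $\mathsf De$, described by (F2), it gives

$$c\le2.1b,\qquad a\le2.1b. \tag{3}$$

Consequently,

$$b+c\ge b+\frac{a+b}{2.1}\ge\frac{5.2}{4.41}\,a>1.1a. \tag{4}$$

If $C$ were earlier than $A$, then $A$ would be the side point of the edge $(C,q)$ on the side of $q$. Inequality (2) for that edge would read $b+c\le1.1a$, contradicting (4). This proves part 1.

Suppose that the point $z$ in part 2 lies between $A$ and $q$. It is then the top of the extension of $(A,q)$, so the edge $(q,z)$ has width at most $\frac{21}{31}a$. Let $z'$ be the side point of $(q,z)$ on the side of $q$. By (3),

$$|x(z')-x(q)|\le2.1\cdot\tfrac{21}{31}\,a.$$

By the choice of $z$, the point $z'$ lies horizontally beyond $C$. The bottom of the extension of $(q,z')$ is therefore no earlier than $C$. Since $(C,q)$ is an edge, this bottom is at horizontal distance at least $b+c$ from $q$. Thus

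$$b+c\le\tfrac{21}{31}\,|x(z')-x(q)|\le2.1\left(\tfrac{21}{31}\right)^2a<a,$$

which again contradicts (4). ∎

By part 1 and (F1), both $\mathsf U$ and $\mathsf D$ reverse the lean of every edge. Their squares therefore pass to the next edge with the same lean, and

$$\mathsf U^{-1}e=(p,C),\quad \mathsf U^{-2}e=(p,A),\quad \mathsf D^{-1}e=(A,q),\quad \mathsf D^{-2}e=(C,q). \tag{5}$$

Let the extension of $e$ have bottom $p'$ and top $q'$. Its earlier side point is $p$ and its later one is $q$. Applying (5) to $(p',q')$ gives

$$\mathsf U^2e=(p,q'),\qquad \mathsf D^2e=(p',q),\qquad \mathsf U\mathsf D^2e=(p',q')=\mathsf D\mathsf U^2e. \tag{6}$$

**Lemma 4.** *Every balanced net has the form $\{(F(x),G(t)):(x,t)\in\Gamma\}$, where $F$ and $G$ are increasing bi-Lipschitz homeomorphisms of $\mathbb R$.*

*Proof.* We first construct translations. Put $\mathsf X_k:=\mathsf U^{1-k}\mathsf D^{-1}\mathsf U^k$. We claim that

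$$\mathsf X_{k+2}=\mathsf X_k\mathsf X_{k+1}=\mathsf X_{k+1}\mathsf X_k. \tag{7}$$

Since $\mathsf X_{k+1}=\mathsf U^{-1}\mathsf X_k\mathsf U$, it suffices to treat $k=0$. By (6) we have $\mathsf D^{-1}\mathsf U=\mathsf U^2\mathsf D^{-2}$, whence

$$\mathsf X_2=\mathsf U\mathsf D^{-2}\mathsf U=\mathsf X_0\mathsf X_1.$$

For the second equality, fix $e=(p,q)$ and consider three points above $q$.

- Let $z_1$ be the lowest one between $A$ and $C$. By Lemma 3 it lies between $q$ and $C$, so it is the top of $\mathsf Ue$ by (F2).
- Let $z_2$ be the lowest one between $A$ and $p$. These are the side points of $\mathsf De$, and $C(\mathsf De)=A$. By Lemma 3 for $\mathsf De$, the point $z_2$ lies between $A$ and $q$.
- Let $z_3$ be the top of $\mathsf U^2e$. It lies between $q$ and $p$.

It follows that $t(z_1)<t(z_2)<t(z_3)$. By (5), the side points of $\mathsf U^2e$ are $q$ and $z_1$, so (6) gives $\mathsf U^2(q,z_1)=(q,z_3)$. Since $(q,z_2)$ is an edge of intermediate height, it equals $\mathsf U(q,z_1)$. Also $(q,z_1)=\mathsf D^{-2}\mathsf Ue$ by (5). Hence $\mathsf X_0\mathsf X_1e=(q,z_2)$.

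On the other hand, $z_2$ is the top of the extension of $(A,q)=\mathsf D^{-1}e$. Thus $\mathsf U^2\mathsf D^{-1}e=(A,z_2)$, and by (5) the earlier side point of this edge is $q$. Hence

$$\mathsf X_1\mathsf X_0e=\mathsf D^{-1}\mathsf U^2\mathsf D^{-1}e=(q,z_2),$$

which proves (7).

By (7), the additive group $\mathbb Z[\phi]$ acts on the edges, with $\phi^k$ acting as $\mathsf X_k$. The action preserves the lean. By (5), the bottom of $\mathsf X_ke$ is the top of $\mathsf U^{k-2}e$.

Fix an edge $e_0$ that leans right, and let $\Psi(\gamma)$ be the bottom of $\gamma\cdot e_0$. The edges with bottom $\Psi(\gamma)$ are then exactly

$$(\Psi(\gamma),\Psi(\gamma+\phi^k)),\qquad k\in\mathbb Z, \tag{8}$$

and they lean right for even $k$ and left for odd $k$.

Next we show that $\Psi$ preserves the order in both coordinates. Every positive $\gamma\in\mathbb Z[\phi]$ is a sum of powers of $\phi$. Indeed,

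$$\gamma\phi^j=n_{j-1}+n_j\phi,\qquad n_j:=(\gamma\phi^j-\bar\gamma\bar\phi^{\,j})/\sqrt5,$$

and the integers $n_j$ are positive for large $j$. By (8), $t(\Psi(\gamma))$ is therefore a strictly increasing function $G(\gamma)$.

By conjugation, if $\bar\gamma>0$ then $\gamma$ is a sum of terms $(-1)^k\phi^k$. Adding any such term moves $\Psi$ to the right. Hence $x(\Psi(\gamma))$ is a strictly increasing function $F(\bar\gamma)$.

The map $\Psi$ is onto. The infinitely many points $\Psi(\gamma)$ with $\gamma\le0$ and $|\bar\gamma|\le1$ lie in a vertical half-strip, so their times are unbounded below. From any point of the net, a finite chain of edges leads upward to any later point, by induction on the number of points in the rectangle that the two span. By (8), a chain that starts in the image stays there.

Thus $F$ and $G$ have dense domains and dense ranges. They extend to increasing homeomorphisms of $\mathbb R$.

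Finally, choose $S$ so large that every rectangle of area $S$ contains at least two points of $\Gamma$. The number of such points is also bounded above, as we see by cutting the rectangle into strips of area less than $1$. The image rectangle contains equally many points of our net. Hence $|F(I)||G(T)|$ lies between two positive constants whenever $|I||T|=S$.

Keeping $T$ fixed, we find that $|F(I)|$ and $|F(I')|$ are uniformly comparable for all intervals with $|I|=|I'|$. Cutting $[0,1]$ into $n$ equal parts shows that $|F(I)|$ is uniformly comparable to $|I|$ whenever $|I|=1/n$. So $F$ is bi-Lipschitz, and the same argument applies to $G$. ∎

### 2.4. Comparison with the Golden Lattice

So far we have understood one limit, whose centers were chosen to avoid the unbalanced edges. We now treat arbitrary centers.

**Lemma 5.** *There are scales $N_i\to\infty$, a number $\lambda>0$, and an increasing bi-Lipschitz homeomorphism $G$ of $\mathbb R$ with $G(0)=0$, with the following property. Let $Y$ be any limit along a subsequence of these scales, written in the coordinates $(x/\lambda,G^{-1}(t))$. Then:*

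1. *The height $H$ of every edge is a power of $\phi$. The side points divide it into consecutive parts $H/\phi^2$, $H/\phi^3$, $H/\phi^2$.*
2. *For each $k$, every point is the bottom of exactly one edge of height $\phi^k$, and the top of exactly one.*
3. *An edge of height $\phi^k$ has $b\le r\phi^{-2-k}$ and $L\ge\phi^{5-k}/r$.*

*Proof.* Lemmas 2 and 4 give a limit $(F\times G_0)(\Gamma)$. Choose a point $\xi$ at which $F$ is differentiable, and put $\lambda:=F'(\xi)>0$. The image of this limit under

$$(x,t)\mapsto\bigl(\phi^{2j}(x-F(\xi)),\ \phi^{-2j}t\bigr)$$

is again a limit. By the invariance of $\Gamma$, it is the image of a translate of $\Gamma$ under the pair of maps

$$x\mapsto\phi^{2j}\bigl(F(\xi+\phi^{-2j}x)-F(\xi)\bigr),\qquad t\mapsto\phi^{-2j}G_0(\phi^{2j}t).$$

As $j\to\infty$, the first map converges locally uniformly to $x\mapsto\lambda x$. Along a subsequence the translates of $\Gamma$ converge, and the second map converges to a bi-Lipschitz $G$ with $G(0)=0$. We obtain a limit $Z$ that is a translate of $\Gamma$ in the coordinates $(x/\lambda,G^{-1}(t))$. Let $N_i$ be scales that produce $Z$.

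The comparison in Lemma 1 is unchanged by this common change of coordinates. The times of the points of $Z$ are dense. Applying Lemma 1 to $Y$ and $Z$ in both orders, and using (G), we get the following for every $k\in\mathbb Z$.

**(Y1)** Two points of $Y$ whose times differ by less than $\phi^k$ have horizontal distance at least $\phi^{3-k}/r$.

**(Y2)** An empty rectangle of $Y$ of height greater than $\phi^k$ has width at most $r\phi^{-k}$.

Suppose that an edge of $Y$ has a height $H$ that is not a power of $\phi$. Both statements are invariant under $(x,t)\mapsto(\phi x,t/\phi)$, so we may assume $1<H<\phi$. Then $L\le r$ by (Y2), and $a,c\ge\phi^2/r$ by (Y1).

The horizontal distance from the top or the bottom to either side point is therefore at most

$$r-\phi^2/r<\phi^4/r,$$

because $r^2<9.07$ and $\phi^2+\phi^4>9.47$. By (Y1), the corresponding time differences are at least $\phi^{-1}$. The side points have horizontal distance $L\le r<\phi^5/r$, so their times differ by at least $\phi^{-2}$. Thus

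$$H\ge2\phi^{-1}+\phi^{-2}=\phi,$$

a contradiction.

Now let $d_1,d_2,d_3$ be the consecutive time differences in a frame. Each of $d_1$, $d_2+d_3$, $d_1+d_2$ and $d_3$ is the height of an edge, and hence a power of $\phi$. Two powers of $\phi$ add up to a power $H$ only if they are $H/\phi$ and $H/\phi^2$. Since $d_1+d_3<H$, we get $d_1=d_3=H/\phi^2$. This proves part 1.

By part 1, the bottom of an edge of height $H$ is also the bottom of one of height $H/\phi$, and likewise for the top. Every point has arbitrarily tall edges in both directions, and distinct points have distinct times. This proves part 2.

The side points of an edge of height $\phi^k$ differ in time by $\phi^{k-3}<\phi^{k-2}$. Its extension has height $\phi^{k+3}>\phi^{k+2}$. Part 3 now follows from (Y1) and (Y2). ∎

### 2.5. Return to the Ordering

Rescaled limits do not detect the displacement of a ray by a few time steps. We recover exact information from part 3 of Lemma 5 and the inequality

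$$r^3<27.3<29<\phi^7. \tag{9}$$

**Lemma 6.** *For every $n$, the points $u_J$, $|J|\le n$, have the same cyclic order as the points $J\beta$, $|J|\le n$, for some $\beta\in\mathbb T$.*

*Proof.* With the notation of Lemma 5, put $\tau(J):=G^{-1}(J/N_i)$. We identify an edge of $P_{N_i,0}$, modulo the period, with its pair of indices $(J,J')$. For $k\in\{0,1,2,3\}$, call it a *$k$-edge* if

$$|\tau(J')-\tau(J)-\phi^k|<1/10.$$

For all large $i$, the following statements hold for indices with $|\tau|\le30$ and for edges with an end at such an index.

(a) Each index is the bottom of exactly one $k$-edge and the top of exactly one.

(b) Any two $k$-edges $e,e'$ satisfy $L(e)>r\,b(e')$.

(c) If $k\le1$ and the extension of a $k$-edge $(J,J')$ has bottom $J^-$ and top $J^+$, then $(J^-,J')$ and $(J,J^+)$ are $(k+2)$-edges and $(J',J^+)$ is a $(k+1)$-edge.

Indeed, suppose that one of them failed for infinitely many $i$. Center the rescalings at the offending points, using two sequences of centers for (b), and pass to subsequential limits. A failure of (a) or (c) contradicts part 2 or part 1 of Lemma 5. A failure of (b) contradicts part 3 and (9).

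Fix a large $i$. By (b), both ends of one $k$-edge cannot lie strictly between the ends of another in time. The window strictly inside the outer edge would have mesh ratio greater than $r$.

Let $\sigma_k(J)$ be the top of the $k$-edge with bottom $J$, for $|\tau(J)|\le20$. By (a) and the absence of nesting, $\sigma_k$ is strictly increasing. Suppose that an integer lay strictly between $\sigma_k(J)$ and $\sigma_k(J+1)$. The $k$-edge with that top would have its bottom before $J$ or after $J+1$, and either case gives a nested pair. Hence $\sigma_k(J+1)=\sigma_k(J)+1$, and so

$$\sigma_k(J)=J+Q_k$$

for integers $0<Q_0<Q_1<Q_2<Q_3$. By (c), $Q_2=Q_0+Q_1$.

Let $W$ be a window of $Q_2$ indices centered as nearly as possible at $0$. On it, $|\tau|<3$. Suppose that $J$ and $J+Q_k$ belong to $W$, where $k\le1$. By (c), the short open arc between $u_J$ and $u_{J+Q_k}$ contains no point with index in

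$$(J+Q_k-Q_{k+2},\ J+Q_{k+2}).$$

This interval contains $W$, so the two points are neighbors in $W$.

For $J\in W$, exactly one of $J+Q_0$ and $J-Q_1$ lies in $W$, as does exactly one of $J-Q_0$ and $J+Q_1$. The two neighbors of $J$ are therefore the distinct residues $J\pm Q_0$ modulo $Q_2$. Walking around the circle in one direction adds $Q_0$ modulo $Q_2$ at every step. Hence $Q_0$ has an inverse $Q^*$ modulo $Q_2$, and the cyclic order is that of the points $J\beta$ with $\beta=\pm Q^*/Q_2$.

Since $Q_2\to\infty$ with $i$, the window $W$ eventually contains $[-n,n]\cap\mathbb Z$. ∎

We use the following form of Poincaré's classification theorem [13, Chapter 11]: an orientation-preserving homeomorphism of $\mathbb T$ with a dense orbit is conjugate to an irrational rotation, by an orientation-preserving homeomorphism.

*Proof of Theorem 1.* Let $\rho(\boldsymbol u)\le3$. By Lemma 6, the map $u_J\mapsto u_{J+1}$ is a bijection of a dense set that preserves cyclic order. It extends to an orientation-preserving homeomorphism with a dense orbit. Hence $u_J=h(J\alpha)$ for an irrational $\alpha$ and an orientation-preserving homeomorphism $h$.

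By equidistribution, the window $\{0,\dots,N-1\}$ puts $(|I|+o(1))N$ points in $h(I)$, for any arc $I$. All its gaps are within a factor $r$ of each other, so $\Delta(h)\le r$. Proposition A in the appendix now gives

$$\rho(\boldsymbol u)=\Delta(h)\Bigl(1+\limsup_{k\to\infty}\,[a_k;a_{k+1},\dots]\Bigr), \tag{10}$$

where the $a_k$ are the partial quotients of $\alpha$.

If infinitely many $a_k$ are at least $3$, the second factor is at least $4$. If they are eventually at most $2$ and infinitely many equal $2$, it is at least $10/3$. So $\alpha$ is noble, and the factor is $1+\phi=\phi^2$.

The converse also follows from (10). Finally, $\Delta(h)\ge1$, with equality only when $h$ is a rotation. ∎

## 3. Consequences for Linogram Sampling

### 3.1. Golden Angle and Golden Slope

The ray at angle $\theta$ has linogram position

$$\ell(\theta)=\begin{cases}(1-\cot\theta)/4,&\theta\in[\pi/4,3\pi/4),\\ (3+\tan\theta)/4,&\theta\in[3\pi/4,5\pi/4).\end{cases}$$

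Its derivative ranges over $[1/4,1/2]$, so the circle map $\theta/\pi\mapsto\ell(\theta)$ has distortion $2$. A sequence of rays has a polar mesh ratio, computed from $\theta_J/\pi$, and a linogram mesh ratio, computed from $\ell(\theta_J)$.

**Corollary 1.** *For two-sided sequences of rays:*

1. *The golden angle ordering $\theta_J=\Theta_0+J\pi/\phi$ of the GALFD has linogram mesh ratio $2\phi^2\approx5.236$.*
2. *The least linogram mesh ratio is $\phi^2$. It is attained exactly by the directions $v(u_0+J\alpha\bmod1)$ with $\alpha$ noble.*
3. *No sequence has both mesh ratios at most $3$.*

*Proof.* Part 1 is (10), and part 2 is Theorem 1. For part 3, suppose that the polar ratio is at most $3$. Then $\theta_J/\pi=h(J\alpha)$ with $\alpha$ noble and $\Delta(h)\le3/\phi^2$. The composite map to linogram positions has distortion at least $2/\Delta(h)$. By (10), the linogram ratio is at least $2\phi^4/3>3$. ∎

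Thus an optimal linogram ordering is generated by adding $1/\phi$ to $u$ modulo $1$ and acquiring the ray in the direction $v(u)$. GALE handles arbitrary angles, so it applies to these domains with the error bound and operation count given in [1].

### 3.2. Finite Scans

**Corollary 2.** *Given positive integers $N_0$ and $n$, and $\varepsilon>0$, there is an $n'$ with the following properties.*

1. *Every sequence of at least $n'$ points of $\mathbb T$ has a window of at least $N_0$ terms with mesh ratio greater than $\phi^2-\varepsilon$.*
2. *Suppose that all windows of at least $N_0$ terms in a finite sequence have mesh ratio at most $3$. Then every window of $n$ terms with at least $n'$ terms on each side has the cyclic order of a noble rotation.*

*Proof.* Take counterexamples with $n'\to\infty$. Re-index them so that $0$ is in the middle for part 1, or at the start of the offending window for part 2. A subsequence converges termwise to an ordering, and the assumed bounds on $\rho(W)$ pass to the limit.

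For part 1, the limit has $\rho(\boldsymbol u)\le\phi^2-\varepsilon$, contradicting Theorem 1. For part 2, the limit consists of distinct points in the cyclic order of a noble rotation. The offending windows eventually have that same order, a contradiction. ∎

By part 1, the bound $\phi^2$ also holds for one-sided infinite sequences. The proof gives no explicit value of $n'$.

## 4. Conclusions

A bound of three on the mesh ratio of all long windows forces a two-sided ordering to be a noble rotation, up to a change of variable of distortion less than $1.15$. For linograms, the optimal orderings are the noble rotations along the perimeter of the square. These are statements about sampling geometry, and we make no claim about the quality of reconstructed images.

The constant $3$ is not the exact threshold. The same proof yields a noble rotation of finite distortion whenever $\rho(\boldsymbol u)<3.01$. By (10), the rotation by $\sqrt2-1$, which is not noble, has $\rho(\boldsymbol u)=2+\sqrt2$. The threshold thus lies in $[3.01,\,2+\sqrt2]$, and we do not know its value.

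## Appendix. The Mesh Ratio of a Distorted Rotation

Let $\alpha=[0;a_1,a_2,\dots]$ have convergents $p_k/q_k$, and put $\eta_k:=|q_k\alpha-p_k|$. Then $\eta_{k-1}/\eta_k=[a_{k+1};a_{k+2},\dots]$. We use the three gap theorem in the following form [14]. Write

$$N=mq_k+q_{k-1}+s,\qquad 1\le m\le a_{k+1},\quad 0\le s<q_k.$$

Then the points $J\alpha$, $0\le J<N$, have

- $N-q_k$ gaps of length $\eta_k$;
- $s$ gaps of length $\eta_{k-1}-m\eta_k$;
- $q_k-s$ gaps of length $\eta_{k-1}-(m-1)\eta_k$.

When $h$ is the identity, the next statement is a standard consequence of this theorem (compare [5, 7]).

**Proposition A.** *If $\alpha$ is irrational, $\Delta(h)<\infty$, and $u_J=h(J\alpha)$, then (10) holds.*

*Proof.* First consider the rotation itself. If $m<a_{k+1}$, the mesh ratio is at most $\eta_{k-1}/\eta_k$. If $m=a_{k+1}$, the possible lengths are $\eta_{k+1}$, $\eta_k$ and their sum. The ratio is then at most $1+\eta_k/\eta_{k+1}$, with equality for $s>0$.

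Applying $h$ changes a mesh ratio by a factor of at most $\Delta(h)$. This proves the upper bound in (10). It also proves (10) for unbounded partial quotients, since both sides are then infinite.

Now let the partial quotients be bounded, and take $N=q_{k+1}+s$ with $s=\lfloor q_k/2\rfloor$. The shortest gaps of the rotation adjoin the points $J\alpha$ with $0\le J<s$. The longest gaps contain the points $J\alpha$ with $N\le J<q_{k+1}+q_k$, because adding these $q_k-s$ points removes all $q_k-s$ longest gaps.

Each of these two runs of multiples of $\alpha$ has at least $s$ terms and bounded mesh ratio, so each is $O(1/q_k)$-dense. Also, $\eta_k$ and $\eta_{k+1}$ are comparable to $1/q_k$.

Let $h$ be differentiable at $y$ and at $y'$. There are a longest gap within $O(1/q_k)$ of $y$ and a shortest gap within $O(1/q_k)$ of $y'$. The lengths of their images have ratio

$$\Bigl(1+\frac{\eta_k}{\eta_{k+1}}\Bigr)\Bigl(\frac{h'(y)}{h'(y')}+o(1)\Bigr).$$

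Taking the upper limit in $k$ and then the supremum over $y,y'$ proves the lower bound. ∎
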